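# Tree-Field Spectra: Hearing the Shape of Every Metric Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the eigenvalues of tree-field integrators form a complete invariant of *metric trees*, that is, finite weighted trees whose edges are treated as intervals. Fix any $\varepsilon>0$, and consider the integral operators with kernels $f(\mathrm{dist}(y,z))$, for all Lipschitz $f$ vanishing beyond $\varepsilon$. Their spectra determine the tree up to isometry among all finite connected metric graphs. The edge lengths are arbitrary, a setting in which the Laplacian spectrum is known to fail. If long-range $f$ are allowed, the largest eigenvalue suffices. For one random mixture of exponentials, this single number almost surely separates all metric trees with rational lengths. For finite matrices, we give an explicit $f$ whose $f$-distance spectrum separates all unweighted trees with at most $N$ vertices, once each edge is cut into $4N^2$ parts. Whether the subdivision can be omitted remains open.

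## 1 Introduction

Eigenvalues are among the most common descriptors of graphs in machine learning, because they do not depend on how the vertices are labeled. Their weakness is that different graphs can share them.

Choromanski et al. [1] developed fast tree-field integrators (FTFIs), which multiply by the $f$-distance matrix $\mathbf M_f^{\mathrm T}=[f(\mathrm{dist}(u,v))]_{u,v}$ of a weighted tree. They classify graphs by eigenvalues of such matrices, and they report gains from learning $f$. This raises a basic question: **if $f$ is free, how much of the tree can the eigenvalues retain?**

We answer it for fields that live on the edges as well as the vertices. A *metric graph* $\mathrm G$ is a finite connected graph with at least one edge, whose edges are intervals of positive length. It carries the shortest-path distance and the length measure. Field integration becomes the compact self-adjoint operator

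$$(K_f^{\mathrm G}\varphi)(y)=\int_{\mathrm G}f(\mathrm{dist}(y,z))\,\varphi(z)\,dz. \tag{1}$$

We study three kinds of features:

1. **Spectra:** the nonzero eigenvalues of $K_f^{\mathrm G}$, with multiplicities.
2. **Top eigenvalues:** the largest eigenvalue $\lambda^{\mathrm G}(f)$.
3. **Readouts:** the numbers $\rho_k^{\mathrm G}(f)=\langle 1,(K_f^{\mathrm G})^k1\rangle$, obtained from $k$ identical integration layers and sum pooling.

Our contributions are as follows.

1. Every metric tree is determined among all metric graphs by its spectra, and also by its readouts, as $f$ varies over kernels of **arbitrarily short range** (Theorem 3.1).
2. Top eigenvalues of mixtures of exponentials suffice. For rational lengths, **one** random kernel suffices. For trees with real lengths and at most $N$ vertices, $2N-1$ generic polynomial kernels of large enough degree suffice (Sec. 3.3).
3. One explicit $f$ gives a complete spectral invariant of finite unweighted trees after a polynomial subdivision (Theorem 3.10).

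We do not settle the question for the matrix $\mathbf M_f^{\mathrm T}$ on the original vertices alone (Appendix B).

The difficulty is that a spectrum only gives traces of products $K_{f_1}\cdots K_{f_k}$ summed over all orders of the factors, while our reconstruction needs the order. We recover it from a difference in regularity. The sum of a field over a sphere centered at a vertex jumps as the radius passes another vertex. Integrating over the center removes the jump. A jump therefore identifies the factor adjacent to an evaluation at a vertex.

## 2 Related work

Schwenk [2] proved that almost every tree shares its adjacency spectrum with another tree. McKay [3] extended this to other matrices, including the distance matrix. Friesen et al. [4] construct graphs whose $f$-distance matrices are cospectral for every $f$.

On the positive side, McKay [3] showed that trees of a given size are separated by the spectrum of a suitable noncommutative polynomial in the adjacency and degree matrices. Lu and Li [5] study the entry sums of ordered words in these matrices, which also separate trees. In both works the order of the factors is supplied as data. Our last step, Lemma 3.6, is a weighted version of McKay's leaf pruning. The new part is the extraction of ordered words from scalar functions of distance.

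**Spectra of metric graphs:** Gutkin and Smilansky [6] recover a simple metric graph from its Laplacian spectrum when its lengths are rationally independent. They also exhibit isospectral trees when that assumption is dropped. The general idea of reading lengths from singularities of a trace comes from trace formulas [7, 8]. Maria, Oudot and Solomon [9] study (1) for $f(x)=x$, using eigenfunctions as well as eigenvalues. Mémoli and Needham [10] study reconstruction from distributions of distances. To our knowledge, no earlier result determines all metric trees from eigenvalues of distance kernels.

## 3 Tree-Field Spectra

A *vertex* of a metric graph is a point of degree other than two. Points of degree two play no role up to isometry. For $0<\varepsilon\le\infty$, let $\mathcal F_\varepsilon$ be the space of Lipschitz functions $[0,\infty)\to\mathbb R$ that vanish on $[\varepsilon,\infty)$.

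**Theorem 3.1 (Hearing trees).** *Let $\mathrm T$ be a metric tree, $\mathrm G$ a metric graph, and $0<\varepsilon\le\infty$. Each of the following implies that $\mathrm T$ and $\mathrm G$ are isometric.*

*(a) $K_f^{\mathrm T}$ and $K_f^{\mathrm G}$ have the same spectrum for every $f\in\mathcal F_\varepsilon$.*

*(b) $\rho_k^{\mathrm T}(f)=\rho_k^{\mathrm G}(f)$ for every $k\ge1$ and $f\in\mathcal F_\varepsilon$.*

*(c) Both are trees with at most $N$ vertices, and $\rho_k^{\mathrm T}(f)=\rho_k^{\mathrm G}(f)$ for $1\le k\le N(N+1)$ and every $f\in\mathcal F_\infty$.*

We first introduce marks, which evaluate products of integrators at vertices (Sec. 3.1). We then move them through the tree and prove the theorem (Sec. 3.2).

### 3.1 Marks: preliminaries

Unprimed objects belong to $\mathrm T$, and primed ones to $\mathrm G$. Let $V$ be the vertex set, and put

$$w_v=\deg(v)-2,\qquad \Omega=\mathrm{diag}(w),\qquad A_x=\big[\mathbb 1\{\mathrm{dist}(u,v)=x\}\big]_{u,v\in V},\qquad Z_x=A_x\Omega .$$

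Thus $Z_0=\Omega$ is invertible. By the handshake lemma, a metric graph is a tree exactly when $\sum_vw_v=-2$.

We treat the three cases together using an auxiliary function $g$. In case (a), take $g\in\mathcal F_\varepsilon$ that equals $1$ near $0$ and vanishes at all positive distances between vertices of either graph. In cases (b) and (c), take $g\equiv1$. Then

$$\operatorname{tr}(K_gK_f^k)=\operatorname{tr}\big(K'_g(K'_f)^k\big)\qquad(1\le k\le k_0,\ f\in\mathcal F_\varepsilon). \tag{2}$$

Here $k_0=\infty$ in (a) and (b), while $k_0=N(N+1)$ and $\varepsilon=\infty$ in (c). In case (a), equation (2) follows by differentiating $\operatorname{tr}K_{f+tg}^{k+1}$ at $t=0$. In the other cases, its two sides are the readouts.

The matrix $B=[g(\mathrm{dist}(u,v))]_{u,v\in V}$ is the identity or the all-ones matrix. Hence $w^\top Bw$ equals $\sum_v w_v^2$ or $4$, and is nonzero.

**Definition 3.2 (Matched marks).** A *mark* is a real symmetric matrix $C$ indexed by $V$. Define

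$$\Theta_C(f_1,\dots,f_m)=\sum_W\ \sum_{u,v\in V}C_{uv}\,W(u,v),$$

where $W$ ranges over the continuous kernels of the $(m+1)!$ ordered products of $K_g,K_{f_1},\dots,K_{f_m}$. A pair $(C,C')$ is *$k$-matched* if $\Theta_C=\Theta'_{C'}$ for all $0\le m\le k$ and all $f_i\in\mathcal F_\varepsilon$.

In particular, being $0$-matched means that

$$\operatorname{tr}(CB)=\operatorname{tr}(C'B'). \tag{3}$$

**Lemma 3.3 (Creating a mark).** *Let $C_0=\mathrm{diag}(\deg(v)\,w_v)$. Then $(C_0,C_0')$ is $(k_0-1)$-matched.*

The proof, in Appendix A.1, shrinks the range of one kernel to zero.

### 3.2 Reconstructing with marks

For $x\ge0$, define $\mathcal D_xC=Z_x^\top C+CZ_x$. On pairs, $\mathcal D_x$ acts in each component, using $Z_x$ and $Z_x'$ respectively.

**Lemma 3.4 (Moving a mark).** *Let $(C,C')$ be $k$-matched.*

*(i) If $k\ge1$, then $\mathcal D_0(C,C')$ is $(k-1)$-matched.*

*(ii) Suppose that $\mathrm G$ is a tree. If $n\le k$ is a positive integer and $0<x<n\varepsilon$, then $\mathcal D_x(C,C')$ is $(k-n)$-matched.*

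This is the jump argument described in the introduction. It is proved in Appendix A.2.

Let $\mathcal C$ be the smallest linear space of pairs that contains $(C_0,C_0')$ and is closed under all $\mathcal D_x$. The maps $\mathcal D_x$ still add a left product to a right product. The next lemma separates the two.

**Lemma 3.5 (Recovering order).** *Suppose that $\mathrm G$ is a tree and (3) holds on $\mathcal C$. Then, for all $r\ge0$ and $x_1,\dots,x_r\ge0$,*

$$w^\top Z_{x_1}\cdots Z_{x_r}\mathbf 1=w'^\top Z'_{x_1}\cdots Z'_{x_r}\mathbf 1. \tag{4}$$

*Proof.* The space $\mathcal C$ is finite-dimensional, so it is preserved by the exponential of any combination $\sum_xc_x\mathcal D_x$. This exponential is the map $C\mapsto (e^{Z})^\top Ce^Z$, where $Z=\sum_xc_xZ_x$.

Summing over all distances that occur in either tree gives $\sum_xZ_x=\mathbf 1w^\top$. Since $w^\top\mathbf 1=-2$, the matrix $\Pi=-\frac12\mathbf 1w^\top$ is idempotent. Therefore

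$$e^{-2t}\exp(-t\,\mathbf 1w^\top)=e^{-2t}I+(1-e^{-2t})\Pi\longrightarrow\Pi\qquad(t\to\infty).$$

The same holds in $\mathrm G$. So $\mathcal C$ is also preserved by the componentwise map

$$C\mapsto4\,\Pi^\top C\,\Pi=(\mathbf 1^\top C\mathbf 1)\,ww^\top. \tag{5}$$

Apply (5) to $\frac12\mathcal D_0(C_0,C_0')$. The resulting scalar $\sum_v\deg(v)w_v^2$ is positive, and by (3) it is the same in both trees. Hence $(ww^\top,w'w'^\top)\in\mathcal C$. By (3) again, $w^\top Bw=w'^\top B'w'$, and this number is nonzero.

Now let $P=e^{t_1Z_{x_1}}\cdots e^{t_rZ_{x_r}}$. Apply $C\mapsto P^\top CP$ to the last pair, then (5), and then (3). This gives

$$(w^\top P\mathbf 1)^2=(w'^\top P'\mathbf 1)^2.$$

Both quantities being squared equal $-2$ at $t=0$, so they agree near $t=0$. Their mixed derivatives in $t_1,\dots,t_r$ at zero give (4). ∎

**Lemma 3.6 (Pruning).** *Two metric trees that satisfy all the identities (4) are isometric.*

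The proof is in Appendix A.3.

*Proof of Theorem 3.1.* Consider cases (a) and (b). Lemma 3.3, repeated use of Lemma 3.4(i), and (3) give

$$\sum_{v\in V}\deg(v)\,w_v^j=\sum_{v\in V'}\deg(v)\,(w'_v)^j\qquad(j\ge1).$$

The numbers $w_v,w'_v$ are nonzero. By invertibility of Vandermonde matrices, the two graphs have equally many vertices of each degree. Thus $\sum_vw'_v=-2$, and $\mathrm G$ is a tree. Lemma 3.4 now applies to every $x$, so (3) holds on $\mathcal C$.

In case (c), we have $\dim\mathcal C\le N(N+1)=k_0$. Consider the span of the pairs obtained from $(C_0,C_0')$ by at most $j$ maps $\mathcal D_x$. It grows strictly with $j$ until it equals $\mathcal C$, so $j=k_0-1$ suffices. Since $\varepsilon=\infty$, we can take $n=1$ in Lemma 3.4. Hence all these pairs are $0$-matched, and again (3) holds on $\mathcal C$.

In every case, Lemmas 3.5 and 3.6 finish the proof. ∎

### 3.3 Implications for classes of functions $f$

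Case (a) was used only through the traces $\operatorname{tr}K_f^k$ with $k\ge2$. These traces and the readouts are homogeneous polynomials in $f$, continuous in the uniform norm on the range of distances. It is therefore enough to check their equality on a dense subspace.

**Exponential functions:** Sums of exponentials are among the kernels that FTFIs handle fastest. For them, one eigenvalue per kernel is enough.

**Corollary 3.7.** *Let $\mathrm T$ be a metric tree and $\mathrm G$ a metric graph. If $\lambda^{\mathrm T}(f)=\lambda^{\mathrm G}(f)$ for every finite sum $f(x)=\sum_{j=0}^rc_je^{-jx}$ with all $c_j>0$, then they are isometric.*

*Proof.* The kernel is positive, so by the Perron–Jentzsch theorem $\lambda(f)=\|K_f\|$ is simple and has a positive eigenfunction. For $t>0$, we have $K_{f+t}=K_f+t\langle1,\cdot\rangle1$. Its top eigenvalue $\mu=\lambda(f+t)$ exceeds $\lambda(f)$ and satisfies

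$$\frac1t=\langle1,(\mu-K_f)^{-1}1\rangle=\sum_{k\ge0}\rho_k(f)\,\mu^{-k-1}.$$

As $t$ varies, $\mu$ covers a ray. So the readouts of the two graphs agree for these $f$. By polynomiality they agree for all real coefficients, and by the Stone–Weierstrass theorem for all continuous $f$. Apply Theorem 3.1(b). ∎

**A single random function:** Fix $0<\varepsilon<\infty$, and let $\theta_0,\theta_1,\dots$ be independent and uniform on $(0,1)$. Put

$$f_{\rm long}(x)=\sum_{j\ge0}2^{-j}\theta_je^{-jx},\qquad f_{\rm short}(x)=\sum_{j\ge0}2^{-j}\theta_j(1-x/\varepsilon)_+^{j+1}.$$

**Corollary 3.8.** *Almost surely, the following holds for all metric trees with rational edge lengths at once. Among metric graphs with rational edge lengths, the tree is determined by the number $\lambda(f_{\rm long})$, and also by the spectrum of $K_{f_{\rm short}}$.*

*Proof.* There are countably many pairs, so fix non-isometric $\mathrm T$ and $\mathrm G$.

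By Corollary 3.7, some positive sum with exponents $0,\dots,r$ separates their top eigenvalues. Condition on all $\theta_j$ with $j>r$. The top eigenvalues are simple, so their difference is analytic in $(\theta_0,\dots,\theta_r)$ on the whole positive orthant. It is not identically zero, because the fixed tail becomes negligible along large multiples of the separating sum. Its zero set therefore has measure zero.

The functions $(1-x/\varepsilon)_+^{j+1}$ span a dense subspace of $\mathcal F_\varepsilon$. So for some $r$ and $k\ge2$, the trace $\operatorname{tr}K_f^k$ separates the pair for a combination of those with $j\le r$. Conditioned on the tail, the difference of traces is a polynomial in $\theta_0,\dots,\theta_r$ with nonzero degree-$k$ part. It vanishes with probability zero. ∎

**Polynomial functions:** For real lengths, we use a standard dimension count (compare [11]).

**Corollary 3.9.** *For each $N$ there is $r$ such that, for almost every tuple of $2N-1$ polynomials of degree at most $r$, the corresponding spectra separate all non-isometric metric trees with at most $N$ vertices.*

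*Proof.* Fix two combinatorial trees, of which there are finitely many pairs. For polynomial $f$, each $\operatorname{tr}K_f^k$ is a polynomial in the edge lengths and the coefficients of $f$. To see this, split its integral according to the edges containing the $k$ points and their order on each edge.

Expand the differences of traces in the coefficients of $f$. This gives a family of polynomials in the lengths. By Theorem 3.1 and density, their common positive zeros are exactly the isometric pairs. By Hilbert's basis theorem, finitely many of them suffice, so some degree $r$ separates every non-isometric pair.

For each such pair, the tuples that fail to separate it form an algebraic set of codimension at least $2N-1$. The pairs form a semialgebraic family of dimension at most $2N-2$. The union of the failing sets thus has positive codimension. ∎

**Finite matrices:** Here vertices are counted in the usual graph sense. For a tree $T$ with positive integer weights, let $T^{(m)}$ be the unweighted tree obtained by replacing each edge of weight $\ell$ with a path of $m\ell$ edges. Let $f_*(j)=\exp(-\sqrt{p_j})$, where $p_0<p_1<\cdots$ are the primes.

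**Theorem 3.10.** *Let $T,T'$ be trees with positive integer weights and between $2$ and $N$ vertices, and let $m\ge4N^2$. If the $f_*$-distance matrices of $T^{(m)}$ and $T'^{(m)}$ have the same characteristic polynomial, then $T$ and $T'$ are isometric as metric trees. If all weights equal one, they are isomorphic.*

The proof is in Appendix A.4. For unit weights and $m=4N^2$, the matrix has order $O(N^3)$, and an FTFI applies it in time polylog-linear in that order [1].

## 4 Conclusion

When fields are integrated along edges and $f$ may vary, eigenvalues lose no information about a metric tree. This holds for all edge lengths and for kernels of arbitrarily short range. For rational lengths one kernel and one eigenvalue suffice, and for integer weights a polynomial subdivision brings the spectral result to finite matrices.

## A Theoretical results

We write $d$ for $\mathrm{dist}$, and put $h_\delta(s)=(1-s/\delta)_+$.

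### A.1 Proof of Lemma 3.3

Fix $f_1,\dots,f_m\in\mathcal F_\varepsilon$ with $m\le k_0-1$. Let $H=\sum_WW$ be the sum of the kernels in Definition 3.2. It is symmetric and Lipschitz.

Polarize (2) with $k=m+1$ at the functions $h_\delta,f_1,\dots,f_m$, and rotate each trace so that $K_{h_\delta}$ comes first. This shows that $\operatorname{tr}(K_{h_\delta}H)$ is the same in both graphs for all small $\delta$. By symmetry, this trace equals

$$\int H(y,y)\,(K_{h_\delta}1)(y)\,dy-\frac12\iint h_\delta(d(y,z))\big[H(y,y)+H(z,z)-2H(y,z)\big]\,dy\,dz .$$

If $m=0$, the bracket vanishes for nearby $y,z$, because $g$ is constant near zero. If $m\ge1$, each $W$ is a composition of two Lipschitz kernels $a$ and $b$. Its contribution to the bracket is

$$\int\big(a(y,u)-a(z,u)\big)\big(b(u,y)-b(u,z)\big)\,du=O\big(d(y,z)^2\big).$$

In both cases the double integral is $O(\delta^3)$.

Take $\delta$ below half the shortest edge length. If $y$ is at distance $r<\delta$ from a vertex $v$, then $(K_{h_\delta}1)(y)=\delta+w_v\int_r^\delta h_\delta$. At all other points it equals $\delta$. There are $\deg(v)$ directions at $v$, and $\int_0^\delta\int_r^\delta h_\delta(s)\,ds\,dr=\delta^2/6$. Therefore

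$$\operatorname{tr}(K_{h_\delta}H)=\delta\int H(y,y)\,dy+\frac{\delta^2}{6}\,\Theta_{C_0}(f_1,\dots,f_m)+O(\delta^3).$$

Comparing the coefficients of $\delta^2$ in the two graphs proves the lemma. ∎

### A.2 Proof of Lemma 3.4

**Part (i).** For continuous $\varphi$, the functions $\frac2\delta K_{h_\delta}\varphi$ are uniformly bounded and converge pointwise to $y\mapsto\deg(y)\varphi(y)$.

Let $m\le k-1$. Insert the operator $\frac2\delta K_{h_\delta}$ into a product $W$ of $m+1$ factors, and evaluate the kernel at $(u,v)\in V^2$. Almost every point has degree two, so each of the $m$ interior positions contributes $2W(u,v)$ in the limit. The two end positions together contribute $(\deg u+\deg v)W(u,v)$. Hence

$$\lim_{\delta\to0}\Theta_C\big(f_1,\dots,f_m,\tfrac2\delta h_\delta\big)=(2m+4)\,\Theta_C(f_1,\dots,f_m)+\Theta_{\mathcal D_0C}(f_1,\dots,f_m).$$

The left side and the first term on the right agree in the two graphs. So the last term does too.

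**Part (ii).** Both graphs are now trees. Define the sphere sum

$$(S_s\varphi)(y)=\sum_{z:\,d(y,z)=s}\varphi(z).$$

The number of terms is bounded independently of $y$ and $s$, and $(K_h\varphi)(y)=\int h(s)(S_s\varphi)(y)\,ds$ at every point $y$.

A *chain* from $y$ with steps $s_1,\dots,s_r>0$ is a sequence $y=y_0,y_1,\dots,y_r$ with $d(y_{i-1},y_i)=s_i$. Thus $(S_{s_1}\cdots S_{s_r}\varphi)(y)$ sums $\varphi(y_r)$ over all such chains. Suppose that none of them has a vertex among $y_1,\dots,y_r$. Then, by induction on $r$, a small change of the steps moves these chains continuously and neither creates nor destroys any.

*Step 1: replacing kernels by sphere sums.* Fix $m\le k-n$ and $f_1,\dots,f_m$. For $\eta_1,\dots,\eta_n\in\mathcal F_\varepsilon$, write

$$\Theta_C(f_1,\dots,f_m,\eta_1,\dots,\eta_n)=\int_{(0,\varepsilon)^n}\Xi(s)\prod_{i=1}^n\eta_i(s_i)\,ds,$$

where $\Xi$ is obtained by replacing each $K_{\eta_i}$ with $S_{s_i}$. The function $\Xi$ is bounded and has bounded support. The $\eta_i$ are arbitrary, so $\Xi=\Xi'$ almost everywhere.

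Each ordered product in $\Xi$ consists of a left block of sphere sums, a middle part, and a right block of sphere sums. The blocks may be empty. The middle part begins and ends with an integral operator, and it is nonempty because $K_g$ is present. If $F_s$ is its kernel, the product contributes

$$\sum_{u,v\in V}C_{uv}\ \sum_{\text{left chains }u\to y}\ \ \sum_{\text{right chains }v\to z}F_s(y,z). \tag{6}$$

The kernel $F_s(y,z)$ is jointly continuous in $(s,y,z)$. Indeed, it is built from continuous kernels by operations of the form

$$(a,b)\longmapsto\int a(y,u)\,\big(S_{s_{i_1}}\cdots S_{s_{i_r}}b(\cdot,z)\big)(u)\,du .$$

For fixed steps, only finitely many $u$ start a chain that meets $V$, as one sees by reversing the chains. At all other $u$ the integrand is continuous in the parameters, so dominated convergence applies.

*Step 2: choosing the steps.* Let $\Lambda$ be the countable additive group generated by the edge lengths of both trees. Choose $s^*\in(0,\varepsilon)^n$ with $\sum_is_i^*=x$ such that

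$$\sum_i\sigma_is_i^*\notin\Lambda\quad\text{for every non-constant }\sigma\in\{-1,0,1\}^n. \tag{7}$$

This is possible because each of these linear forms is non-constant on the hyperplane $\sum_is_i=x$. For $n=1$ the condition is empty.

Consider a chain from a vertex that uses some of the steps $s_i^*$, each at most once. Until one of its later points is a vertex, each new step either continues in the current direction or reverses it. Record, modulo $\Lambda$, the distance from the current point back to the vertex behind it. Moving by $s_i^*$ adds $s_i^*$ to this number, and reversing negates it.

So when a point of the chain is first a vertex again, a signed sum of the steps used lies in $\Lambda$, with a sign change at each reversal. By (7), the chain has used all $n$ steps and has never reversed. In a tree, such a chain follows a geodesic of length $x$.

*Step 3: the jump.* Let $s$ tend to $s^*$ from each of the two sides $\sum_is_i>x$ and $\sum_is_i<x$. By Steps 1 and 2, the term (6) is continuous at $s^*$ unless one block contains all $n$ sphere sums.

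Suppose the left block contains them all. Then $F_s$ is one of the kernels $W$ in Definition 3.2, and it does not depend on $s$. The chains that reverse vary continuously. The geodesic chains from $u$ contribute

$$\sum_{y:\ d(u,y)=s_1+\dots+s_n}W(y,v).$$

As the radius increases through $x$, the single point approaching a vertex $y$ at distance $x$ is replaced by $\deg(y)-1$ points leaving it. The jump is therefore

$$\sum_{y\in V}A_x(u,y)\,w_y\,W(y,v)=\sum_{y\in V}Z_x(u,y)\,W(y,v).$$

The right block is treated symmetrically, and each block has $n!$ orders. Thus both one-sided limits of $\Xi$ exist, and their difference is

$$n!\;\Theta_{Z_x^\top C+CZ_x}(f_1,\dots,f_m).$$

Since $\Xi=\Xi'$ almost everywhere, their one-sided limits agree. This proves (ii). ∎

### A.3 Proof of Lemma 3.6

Regard a pair of matrices as one block-diagonal matrix on $V\sqcup V'$. Let $\mathcal A$ be the unital algebra generated by the $Z_x$. It contains $\Omega=Z_0$, hence $\Omega^{-1}$, and hence every $A_x$. For $Y\in\mathcal A$, applying (4) linearly to $\Omega^{-1}Y$ gives:

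$$\text{the two blocks of }Y\text{ have the same sum of entries.} \tag{8}$$

Write $\Pi_U$ for the coordinate projection onto a set $U$ of vertices. We delete leaves from both trees in simultaneous rounds. The *type* of a surviving vertex $v$ consists of its current degree and the isomorphism class of the rooted weighted tree formed by $v$ and the deleted vertices hanging from it.

We claim that, in every round, the projection $\Pi_\tau$ onto the survivors of each type $\tau$ lies in $\mathcal A$. Initially these projections are polynomials in $\Omega$. Whenever the claim holds, (8) shows that the trees have equally many survivors of each type.

Suppose each tree has at least three survivors. Let $L$ be the set of current leaves, and $R$ the set of other survivors. Then $\Pi_L,\Pi_R\in\mathcal A$, and each leaf has its neighbor in $R$. Put $E_\ell(u,v)=1$ if $u\in L$ is joined to $v\in R$ by an edge of length $\ell$, and $E_\ell(u,v)=0$ otherwise. Every path from a leaf to $R$ starts with that leaf's edge, so

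$$\Pi_LA_x\Pi_R=E_x+\sum_{0<\ell<x}E_\ell A_{x-\ell}\Pi_R .$$

Induction over the finitely many edge lengths gives $E_\ell\in\mathcal A$ for all $\ell$.

Each row of $E_\ell$ has at most one nonzero entry, so $E_\ell^\top\Pi_\tau E_\ell$ is diagonal. It belongs to $\mathcal A$, which is generated by the symmetric matrices $\Omega,A_x$ and so is closed under transposition. Its entry at $v$ counts the leaves of type $\tau$ attached to $v$ by edges of length $\ell$. These counts and the old type determine the new type of $v$. Polynomial interpolation in these diagonal matrices proves the claim for the next round.

The process ends with one survivor in each tree, or two in each. In the first case, the survivors have the same type, which describes the whole tree. In the second case, the unordered pairs of types agree. Applying (8) to $\Pi_UA_x\Pi_U$, where $U$ is the set of survivors, shows that the two remaining edges have equal length. In both cases the trees are isometric. ∎

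### A.4 Proof of Theorem 3.10

*Step 1: from $f_*$ to all $f$.* The square roots of the primes are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $f_*(j)$ are algebraically independent. The coefficients of the characteristic polynomial of $\mathbf M_f$ are integer polynomials in the values of $f$. So the two characteristic polynomials agree for every $f$.

Their degrees agree, so $T$ and $T'$ have the same total weight $L$. The identity

$$\det(\mu I-\mathbf M_{f+1})=\det(\mu I-\mathbf M_f)\big(1-\mathbf 1^\top(\mu I-\mathbf M_f)^{-1}\mathbf 1\big)$$

shows that the numbers $\mathbf 1^\top\mathbf M_f^k\mathbf 1$ also agree.

Write $\mathbf M_q=[q^{d(y,z)}]$, and fix $1\le k\le N(N+1)$. For a positive integer $b$, let $\Gamma_b(q_1,\dots,q_k)$ be the difference between the values of

$$\sum_{\pi\in S_k}\mathbf 1^\top\mathbf M_{q_{\pi(1)}}\cdots\mathbf M_{q_{\pi(k)}}\mathbf 1$$

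on $T^{(b)}$ and on $T'^{(b)}$. Polarization gives $\Gamma_m=0$. We will deduce that $\Gamma_b=0$ for every $b$.

*Step 2: a product formula.* On an unweighted tree, let $u_{p,v}(y)=p^{d(v,y)}$. Let $\Delta_q=I-q\,\mathrm{Adj}+q^2(\mathrm{Deg}-I)$, where $\mathrm{Adj}$ and $\mathrm{Deg}$ are the adjacency and degree matrices. Every $y\ne v$ has exactly one neighbor closer to $v$. Direct evaluation gives

$$(\Delta_qu_{p,v})(y)=\Big(1-\frac qp\Big)(1-pq-pq\,w_y)\,p^{d(v,y)}+\frac qp(1-p^2)\,\mathbb 1\{y=v\}.$$

Taking $p=q$ recovers the known formula $\mathbf M_q\Delta_q=(1-q^2)I$ [12]. Multiplying the display by $p\,\mathbf M_q$ and rearranging gives

$$\mathbf M_qu_{p,v}=\frac{p(1-q^2)\,u_{p,v}-q(1-p^2)\,u_{q,v}+pq(p-q)\sum_yw_y\,p^{d(v,y)}\,u_{q,y}}{(p-q)(1-pq)}. \tag{9}$$

Setting $q=1$ gives

$$\mathbf 1^\top u_{p,v}=\frac{1+p+p\sum_yw_y\,p^{d(v,y)}}{1-p}. \tag{10}$$

Subdivision vertices have $w_y=0$, so only original vertices occur in these sums.

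*Step 3: separating the exponents.* Start from $\mathbf 1=u_{1,v}$, where $v$ is an original vertex, and apply (9) $k$ times. One resulting term is $\prod_j\frac{1+q_j}{1-q_j}\,\mathbf 1$. It cancels in $\Gamma_b$, because both trees have $bL+1$ vertices. Apply (10) to all other terms, and put

$$Q=\prod_j(1-q_j)^3\prod_{i<j}(q_i-q_j)(1-q_iq_j).$$

In each term, a pair of variables occurs in at most one application of (9), so the denominator divides $Q$. Apart from the monomials $p^{d(v,y)}$, each numerator has degree at most that of its denominator in every variable. The exponents $d(v,y)$ are $b$ times integer distances in the original trees. Hence

$$Q\,\Gamma_b=\sum_{x\in\mathbb Z_{\ge0}^k}R_x(q_1,\dots,q_k)\;q_1^{bx_1}\cdots q_k^{bx_k}.$$

This sum is finite. The polynomials $R_x$ do not depend on $b$, and they have degree at most $2k+1$ in each variable.

For $N\ge2$ we have $m\ge4N^2\ge2k+2$. So at $b=m$, different summands share no monomial. Since $\Gamma_m=0$, every $R_x$ vanishes, and $\Gamma_b=0$ for all $b$.

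*Step 4: the limit.* Substitute $q_j=e^{-a_j/b}$ with $a_j\ge0$, divide by $b^{k+1}$, and let $b\to\infty$. The sums are Riemann sums on the two metric trees. It follows that the polarized readouts of order $k$ agree at the functions $e^{-a_1x},\dots,e^{-a_kx}$. By multilinearity and density, $\rho_k$ agrees for every continuous $f$.

Theorem 3.1(c) now gives an isometry. For unit weights, the original vertices are exactly the points at integer distance from a leaf, so the isometry is a graph isomorphism. ∎

## B Limitations

The proof needs room inside the edges to tell a jump from a continuous change. We do not know whether the spectra of $\mathbf M_f^{\mathrm T}$ on the original vertices determine every tree, or whether a constant subdivision suffices. Theorem 3.10 compares subdivided trees only with one another, and Theorem 3.1 does not address pairs of graphs that both contain cycles.

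All statements concern exact values. We give no lower bound on the gap between the features of different trees, and we make no experimental claims.
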